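\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Learning the Divergence:\\
Minimax Aggregation for Every Invariant Class of Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online aggregation with losses that may be unbounded. Known regret bounds pair one
assumption on the losses with one divergence, such as boundedness with the Kullback-Leibler
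divergence, or a second moment with the $\chi^2$ divergence. We treat at once all the assumptions
that bear only on the distribution of each loss under the prior. For a continuous or a finite
uniform prior, we give a formula for the minimax regret against the best $\eps$-fraction of the
parameters. It holds up to universal constants for every such assumption and every horizon, with
no condition of sign, convexity or central symmetry. A single strategy, which builds its divergence
from the data, attains this regret in all cases. The only thing it needs to know about the losses
is the order of the minimax regret. Without this number, it pays in addition the excess loss of
one round, and we show that this term is unavoidable.
\end{abstract}

\section{Introduction}

Consider the following sequential problem on a parameter set $\Theta$ with a prior $\pi$. At round
$t$, a learner picks a distribution $\rho^t$ on $\Theta$, observes a loss function
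$\ell_t:\Theta\to\mathbb{R}$, and pays $\E_{\theta\sim\rho^t}[\ell_t(\theta)]$. Let $\cP_\eps$ be
the set of distributions whose density with respect to $\pi$ is at most $1/\eps$. We measure
performance by the regret
\begin{equation}
\label{eq:regret}
\cR_T=\sum_{t=1}^T\E_{\theta\sim\rho^t}[\ell_t(\theta)]
-\inf_{\rho\in\cP_\eps}\sum_{t=1}^T\E_{\theta\sim\rho}[\ell_t(\theta)].
\end{equation}
The learner thus competes with the average loss on any region of prior mass at least $\eps$. When
$\pi$ is uniform on $N$ experts and $\eps=1/N$, this is the usual regret against the best expert.

For losses in $[0,1]$, exponentially weighted aggregation (EWA) has regret of order
$\sqrt{T\log(1/\eps)}$ \cite{cbl}. In order to cover unbounded losses, Alquier \cite{alquier}
analyzed the $D_\phi$-posteriors
\begin{equation}
\label{eq:ftrl}
\rho^t=\argmin_{\rho}\Biggl\{\sum_{s=1}^{t-1}\E_{\theta\sim\rho}[\ell_s(\theta)]
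+\frac{D_\phi(\rho\|\pi)}{\eta}\Biggr\},
\qquad
D_\phi(\rho\|\pi)=\int\phi\Bigl(\frac{{\rm d}\rho}{{\rm d}\pi}\Bigr){\rm d}\pi,
\end{equation}
of which EWA is the case $\phi(x)=x\log x$. With the $\chi^2$ divergence, his bound requires only
$\int\ell_t^2\,{\rm d}\pi\le1$, but it is of order $\sqrt{T/\eps}$. He asked whether this
deterioration can be avoided. This is one case of a general problem: given an assumption on the
losses, what is the best possible regret, and which divergence achieves it? One would also like to
find this divergence without being told which assumption holds.

We solve this problem for all \emph{invariant} classes of losses. A class $\cL$ is invariant when
membership of $\ell$ in $\cL$ depends only on the distribution of $\ell(\theta)$ for
$\theta\sim\pi$. Bounds on the range, on moments or on tails define invariant classes. So do
sparsity and sign constraints, and all their unions and intersections. With $N$ experts and a
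uniform prior, an invariant class is any subset of $\mathbb{R}^N$ that is stable under permutations.

First, we give a formula for the minimax regret of every invariant class, up to constants that do
not depend on the class, on $T$ or on $\eps$ (Theorem~\ref{thm:formula}). Second, we construct one
strategy that attains it for all classes (Theorems~\ref{thm:known} and~\ref{thm:free}). This
strategy is a modification of~\eqref{eq:ftrl} in which the whole function $\phi$ is learned online.
As an application, we answer Alquier's question for the regret~\eqref{eq:regret}. For a continuous
prior, his $\chi^2$ bound is optimal, and no unbounded class has the rate of EWA. For $N$ experts,
his bound $\sqrt{TN}$ is not optimal: the right order is $\min\{T,N^{1/4}\sqrt{T\log N}\}$.

\subsection{Related works}

Competing with an $\eps$-fraction of the experts goes back to \cite{cfh}, and capped weights are
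used in \cite{wk}. For bounded losses, \cite{negrea} proves that the order $\sqrt{T\log(1/\eps)}$
is optimal. The same paper analyzes~\eqref{eq:ftrl} with local norms and tunes $\eta$ from the
data, for a fixed $\phi$. Adaptation to the scale or to the variance of the losses is also studied
in \cite{cms,adahedge,squint,op}. Heavy tails are considered in \cite{moulin,si}, where the moments
are taken over the randomness of the losses and not over the prior.

Minimax rates are known for some other invariant classes. The closest example is due to Kwon and
Perchet \cite{kp}: with $N$ experts, the rate is $\sqrt{T\log k}$ for $k$-sparse gains and
$\sqrt{Tk\log(N)/N}$ for $k$-sparse losses. They use a different algorithm in each case. Their
result shows that $\cL$ and $-\cL$ can have very different regrets, so that no formula based on a
norm of the losses can cover all invariant classes.

For general online linear problems, the minimax regret can be written as a supremum over
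stochastic processes \cite{aabr}, which then has to be evaluated. When the decision set and the
loss set are convex and centrally symmetric, some regularizer is nearly optimal \cite{sst}. A
regularizer that attains the large-$T$ rate up to a constant is computed in \cite{gsj}, from a
description of the loss set and in time exponential in the dimension. We work with a particular
decision set and with invariant classes. In return, we need no central symmetry and no description
of the class, the result holds at every horizon, and a round takes almost linear time.

Several ingredients of our proofs are borrowed. The recursion for the curvature of $\phi$ is of the
type used in AdaHedge \cite{adahedge,op}. We run one such recursion per range of density values,
much as AdaGrad \cite{adagrad} runs one per coordinate. Staying close to the prior until some
experts have a large lead appears in \cite{ekmw}. Lower bounds by successive halvings are
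classical, see \cite{bps}. The estimate of a random walk by a truncated second moment is in the
spirit of \cite{klass}.

\subsection{Notations}

We write $\int f$ for $\int f\,{\rm d}\pi$, $\|f\|_p$ for the norm of $L^p(\pi)$, $\E_\rho f$ for
$\E_{\theta\sim\rho}[f(\theta)]$, and $x_+=\max(x,0)$. The symbol $\asymp$ hides universal
constants only. A class $\cL$ is a nonempty subset of $L^1(\pi)$. The \emph{gain} of a loss $\ell$
is
\[
g_\ell=\Bigl(\int\ell\Bigr)-\ell,
\]
and $g_t=g_{\ell_t}$. Gains have mean zero under $\pi$, and
$\cR_T=\sup_{\rho\in\cP_\eps}\sum_t(\E_\rho g_t-\E_{\rho^t}g_t)$. The regret over consecutive
periods is at most the sum of the regrets over each period.

A strategy chooses $\rho^t\ll\pi$ as a measurable function of $\ell_1,\dots,\ell_{t-1}$. An
undefined expected loss counts as $+\infty$. The minimax regret is
\[
V_T=V_T(\cL,\eps)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T\in\cL}\cR_T,
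\]
where the strategy may depend on $\cL$, $T$ and $\eps$.

Throughout, $0<\eps\le1/2$. We put $s_j=2^j\eps$ for $0\le j\le J$, where $J$ is the integer such
that $1/4<s_J\le1/2$. We call $j$ a \emph{level}. There are $J+1\le\log_2(1/\eps)$ levels.
The prior is \emph{homogeneous} if it is either continuous (an atomless distribution on a standard
Borel space), or uniform on $N$ points with $\eps N$ an integer.

\subsection{Outline of the paper}

Section~\ref{sec:formula} gives the formula for the minimax regret and works out examples.
Section~\ref{sec:strategy} describes the strategy and its guarantees. The proofs are gathered in
Section~\ref{sec:proofs}.

\section{A Formula for the Minimax Regret}
\label{sec:formula}

\subsection{General result}

For $\ell\in\cL$ and $\rho\in\cP_s$, consider the law of the real random variable $g_\ell(\theta)$
when $\theta\sim\rho$. Let $\cM(s)$ be the set of finite mixtures of such laws \emph{that have a
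nonnegative mean}. We write $\xi\in\cM(s)$ when the law of $\xi$ belongs to this set. Define
\[
H(x,b)=\frac{x^2}{|x|+b},\qquad h_j(b)=\sup_{\xi\in\cM(s_j)}\E H(\xi,b),
\]
and
\begin{equation}
\label{eq:Lambda}
\Lambda_T=\Lambda_T(\cL,\eps)=\inf_{b_0,\dots,b_J>0}
\Biggl\{\sum_{j=0}^Jb_j+T\max_{0\le j\le J}h_j(b_j)\Biggr\}\in[0,\infty].
\end{equation}

\begin{thm}
\label{thm:formula}
Assume that $\pi$ is homogeneous and that $\cL$ is invariant. Then, for every $T\ge1$,
\[
\frac{\Lambda_T}{9}\le V_T\le144\,\Lambda_T .
\]
The upper bound holds for any prior and any class.
\end{thm}

The formula describes a knock-out tournament. At level $j$, the adversary lets a set of mass $2s_j$
perform random walks with steps built from some $\xi\in\cM(s_j)$, and keeps the better half. The
winners get ahead by about $b_j$. The condition $\E\xi\ge0$ ensures that the learner cannot profit
from avoiding the contestants, and it is the source of the asymmetry between gains and losses.
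The theorem says that no adversary does better than such a tournament by more than a constant
factor.

The formula simplifies for long horizons. Put $\sigma^2(s)=\sup_{\xi\in\cM(s)}\E\xi^2$.

\begin{coro}
\label{coro:long}
Let $\Sigma=\sum_{j=0}^J\sigma^2(s_j)$. Then $\Lambda_T\le2\sqrt{T\Sigma}$ for all $T$, and
$\Lambda_T/\sqrt T\to2\sqrt\Sigma$ when $T\to\infty$. In particular, under the assumptions of
Theorem~\ref{thm:formula}, if $\Sigma<\infty$ then $V_T\asymp\sqrt{T\Sigma}$ for $T$ large enough.
\end{coro}

\begin{exm}
For the class of all losses with values in $[0,1]$, we have $h_j(b)\asymp1/(1+b)$ at every level.
Hence $V_T\asymp\min\{T,\sqrt{T\log(1/\eps)}\}$. The logarithm in the bound for EWA counts the
levels.
\end{exm}

\begin{exm}
Take $N$ experts, $\eps=1/N$ and $1\le k\le N/2$. For $\cL=\{-\one_E:|E|=k\}$, a distribution in
$\cP_{s_j}$ can put mass $\min(1,k2^{-j})$ on $E$. This is the order of $\sigma^2(s_j)$, so
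$\Sigma\asymp\log(2k)$. For $\cL=\{\one_E:|E|=k\}$, the condition $\E\xi\ge0$ limits the average
mass on $E$ to $k/N$, so $\Sigma\asymp(k/N)\log N$. We recover the two rates of \cite{kp}.
\end{exm}

\begin{exm}
Let $\pi$ be continuous, let $Q\ge0$ be nonincreasing and square integrable on $(0,1)$, and let $U$
be uniform on $(0,1)$. Consider the losses such that $|\ell|$ is stochastically dominated by $Q(U)$
under $\pi$. Then $\sigma^2(s)\le(4/s)\int_0^sQ(u)^2{\rm d}u$. The loss $\pm Q(U)$ with a fair sign,
conditioned on $U\le s$, gives the reverse inequality without the factor $4$. Summing over the
levels, we obtain, for $T$ large enough,
\[
V_T\asymp\Biggl(T\int_0^1\frac{Q(u)^2}{\max(u,\eps)}\,{\rm d}u\Biggr)^{1/2}.
\]
This is $\sqrt T\log(1/\eps)$ for Gaussian tails and $\sqrt T\log^{3/2}(1/\eps)$ for exponential
tails.
\end{exm}

\subsection{Comparison with the $\chi^2$ and Kullback-Leibler bounds}

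We now turn to the class of Corollary~2.4 in \cite{alquier}, for which the $\chi^2$-posterior has
regret at most $\sqrt{2T/\eps}$.

\begin{coro}
\label{coro:chi2}
Let $\cL=\{\ell\ge0:\int\ell^2\le1\}$. For a continuous prior,
\[
V_T\asymp\min\bigl\{T,\sqrt{T/\eps}\bigr\}.
\]
For the uniform prior on $N\ge2$ points and $\eps=1/N$,
\[
V_T\asymp\min\bigl\{T,N^{1/4}\sqrt{T\log N}\bigr\}.
\]
\end{coro}

One might hope that a stronger tail condition would restore the rate of EWA. It does not.

\begin{coro}
\label{coro:ewa}
Let $\pi$ be continuous and $\cL$ be invariant. There is a constant $C$ such that
$V_T(\cL,\eps)\le C\sqrt{T\log(1/\eps)}$ for all $T$ and $\eps$ if and only if
$\sup_{\ell\in\cL}\|g_\ell\|_\infty<\infty$.
\end{coro}

\section{A Posterior That Learns Its Divergence}
\label{sec:strategy}

In this section the prior is arbitrary, unless stated otherwise.

\subsection{The algorithm}

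The strategy has two inputs, $\eps$ and a scale $R>0$. We cut the range of density values at the
points
\[
c_j=4^{-j}/\eps\quad(0\le j\le J),\qquad c_{J+1}=0,
\]
and we put $\gamma_j=c_j/8$. For a vector $a=(a_0,\dots,a_J)$ of positive numbers, let $\phi_a$ be
the continuously differentiable function on $[0,1/\eps]$ defined by
\[
\phi_a(0)=0,\qquad\phi_a'(0)=2R,\qquad\phi_a''=2a_j/c_j\ \text{ on }(c_{j+1},c_j).
\]
Let $\cW=\{w:0\le w\le1/\eps,\ \int w\le1\}$. For $S\in L^1(\pi)$, let $w(S,a)$ be the maximizer
over $\cW$ of $\int[Sw-\phi_a(w)]$. As for the $D_\phi$-posteriors of \cite{alquier}, it is
explicit:
\begin{equation}
\label{eq:explicit}
w(S,a)=(\phi_a')^{-1}(S-\kappa).
\end{equation}
Here $(\phi'_a)^{-1}$ is extended by $0$ on the left and by $1/\eps$ on the right, and $\kappa$ is
the smallest nonnegative number for which the integral of the right-hand side is at most $1$.

\paragraph{Waiting phase.} Play $\pi$ until the regret exceeds $R$.

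\paragraph{Main phase.} Discard the past and number the rounds from $1$ again. Set $S_0=0$, and
$Y_{0,j}=0$, $a_{0,j}=R/(J+1)$ for all $j$. At round $t$:
\begin{enumerate}
\item Compute $w_t=w(S_{t-1},a_{t-1})$ and the sets $B_{t,j}=\{w_t\ge c_{j+1}\}$.
\item Let $u_{t,j}$ be the projection of $Y_{t-1,j}/(2a_{t-1,j})$ on $[0,1]$, and play
\[
\frac{{\rm d}\rho^t}{{\rm d}\pi}=v_t+1-\int v_t,\qquad\text{where }\
v_t=w_t-\sum_{j<J}u_{t,j}\gamma_j\one_{B_{t,j}}.
\]
\item Observe $\ell_t$. Put $S_t=S_{t-1}+g_t$ and $Y_{t,j}=Y_{t-1,j}-\gamma_j\int_{B_{t,j}}g_t$.
\item Compute $\tilde w_t=w(S_t,a_{t-1})$ and
$\tilde B_{t,j}=B_{t,j}\cup\{\tilde w_t\ge c_{j+1},\ g_t>0\}$. Update the divergence by
\begin{equation}
\label{eq:update}
a_{t,j}=a_{t-1,j}+\gamma_j\int_{\tilde B_{t,j}}H(g_t,a_{t-1,j}).
\end{equation}
\end{enumerate}

We check in Section~\ref{sec:proofs} that $v_t\in\cW$, so that $\rho^t$ is a probability
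distribution. With $N$ experts and $\eps\ge1/N$, finding $\kappa$ amounts to sorting $N(J+2)$
breakpoints, and a round costs $O(N\log^2N)$ operations.

The strategy differs from~\eqref{eq:ftrl} in three ways. By~\eqref{eq:update}, $\phi$ becomes more
curved at the density values where the losses have fluctuated. By the choice $\phi_a'(0)=2R$, a
parameter receives no weight in $w_t$ until it leads the prior by $2R$. Finally, step~2 returns
some weight to the prior at the levels that have done worse than the prior so far. The last two
features are what makes the condition $\E\xi\ge0$ appear in the regret bound.

\subsection{Regret bounds}

\begin{thm}
\label{thm:known}
Let $\cL$ be any class and $T\ge1$. If $R>12\Lambda_T(\cL,\eps)$, then for all
$\ell_1,\dots,\ell_T\in\cL$ the strategy satisfies
\[
\cR_t\le12R\qquad\text{for all }t\le T.
\]
For a homogeneous prior and an invariant class, it is sufficient that $R>108\,V_T$.
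\end{thm}

So, if some strategy designed for an invariant class guarantees a given regret, ours guarantees a
constant multiple of it from the knowledge of this number alone. This applies to the bound
on~\eqref{eq:regret} given by Theorem~2.1 in \cite{alquier}, for any divergence, as soon as the
losses allowed by that theorem form an invariant class.

The input $R$ can be removed by restarts. The \emph{self-tuned} strategy works in epochs
$k=0,1,\dots$ In epoch $k$ it runs a fresh copy of the strategy above with scale $R_k$, where
$R_0=0$. The epoch ends as soon as the regret $r_k$ within the epoch exceeds $12R_k$, and then
$R_{k+1}=r_k/6$. Note that epoch $0$ is only a waiting phase. Define
\begin{align*}
\Delta_T&=\max_{t\le T}\sup_{\rho\in\cP_\eps}\bigl(\E_\rho\ell_t-\E_\pi\ell_t\bigr),\\
\hat\Lambda_T&=\inf_{b_0,\dots,b_J>0}\Biggl\{\sum_{j=0}^Jb_j
+\sum_{t=1}^T\max_{0\le j\le J}\ \sup_{\rho\in\cP_{s_j}}\E_\rho H(g_t,b_j)\Biggr\}.
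\end{align*}

\begin{thm}
\label{thm:free}
For any sequence of integrable losses, any $T$ and any class $\cL$ that contains
$\ell_1,\dots,\ell_T$, the self-tuned strategy satisfies
\begin{equation}
\label{eq:free}
\cR_T\le580\,\Lambda_T(\cL,\eps)+8\Delta_T
\qquad\text{and}\qquad
\cR_T\le248\,\hat\Lambda_T.
\end{equation}
For a homogeneous prior, it follows that $\cR_T\le5220\,V_T(\cL,\eps)+8\Delta_T$ for all invariant
classes and all horizons simultaneously.
\end{thm}

When the set of gains of $\cL$ is stable under $g\mapsto-g$, we have $\Delta_T\le\Lambda_T$, and
the self-tuned strategy is minimax up to a universal constant at every horizon. For any class,
$\Delta_T\le\max_t\|g_t\|_1/\eps\le\Lambda_1/\eps$, so this term does not grow with $T$. For the
regret against the best of $N$ experts, the strategy has no parameter at all.

\begin{exm}
For $p\in[2,\infty]$ and $\rho\in\cP_s$, we have $\E_\rho H(g_t,b)\le s^{-2/p}\|g_t\|_p^2/b$.
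Take $b_j$ proportional to $s_j^{-2/p}$ in $\hat\Lambda_T$. As $\sum_{j\le J}2^{-2j/p}\le\min(p,J+1)$,
\[
\cR_T\le500\inf_{2\le p\le\infty}\eps^{-1/p}
\Biggl(\min\{p,\log_2(1/\eps)\}\sum_{t=1}^T\|g_t\|_p^2\Biggr)^{1/2}.
\]
A single run thus has the $\chi^2$ rate ($p=2$) and the rate of EWA ($p=\infty$), each with the
best tuning in hindsight.
\end{exm}

Neither the term $\Delta_T$ nor the input $\eps$ can be removed from Theorem~\ref{thm:free}.

\begin{prop}
\label{prop:necessary}
Let $\pi$ be uniform on $N\ge2$ points, $C>0$ and $T>4C^2\log N$. Assume that a strategy has regret
at most $C\sqrt{T\log N}$ against the best expert for all losses in $[0,1]$. Then there are losses
in $\cL=\{\ell\ge0:\int\ell\le1\}$ on which its cumulative loss exceeds $N/2$.
\end{prop}

On this class the prior loses at most $T$. Hence, for every $\eps$, we have $V_T\le T$ while the
strategy has regret at least $N/2-T$. Take $T$ of order $\log N$ and $N$ large and even. For
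$\eps=1/N$ we have $\Delta_T\le N$, so a term of order $\Delta_T$ is necessary. For $\eps=1/2$ we
have $\Delta_T\le1$, so no strategy satisfies the first bound in~\eqref{eq:free} for both values of
$\eps$.

\begin{rmk}
We did not try to optimize the constants. Our results concern the comparators in $\cP_\eps$,
whereas the bounds of \cite{alquier} hold for all $\rho$, with a penalty. We leave open the
characterization of the achievable penalties, as well as lower bounds for priors with atoms of
unequal masses.
\end{rmk}

\section{Proofs}
\label{sec:proofs}

We start with elementary properties of $H$, with the convention $H(0,0)=0$. The function
$H(\cdot,b)$ is even, convex and vanishes at $0$. The function $H(x,\cdot)$ is convex and
nonincreasing. Moreover,
\begin{equation}
\label{eq:H}
|x|-b\ \le\ \max_{|y|\le1}\,(xy-by^2)\ \le\ H(x,b)\ \le\ \min(|x|,x^2/b).
\end{equation}
Indeed, the maximum equals $x^2/(4b)$ when $|x|\le2b$, and $|x|-b$ otherwise. If $\ell\in\cL$,
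$\rho\in\cP_\eps$ and $\E_\rho g_\ell\ge0$, then~\eqref{eq:H} gives
$\E_\rho|g_\ell|\le b_0+h_0(b_0)$ for all $b_0>0$. Therefore
\begin{equation}
\label{eq:oneround}
\E_\rho g_\ell\le\Lambda_T\qquad\text{for all }\ell\in\cL,\ \rho\in\cP_\eps.
\end{equation}

\subsection{The lower bound}

\noindent{\it Proof of the lower bound in Theorem~\ref{thm:formula}}: If $\Lambda_T=0$, all the
gains vanish by~\eqref{eq:oneround} and $V_T=0$. So we assume $\Lambda_T>0$. By homogeneity, we may
take $\Theta=[0,1)$ or $\Theta=\{0,1/N,\dots,(N-1)/N\}$, with the uniform distribution. Put
$I_j=\Theta\cap[0,s_j)$. By invariance, any rearrangement of the gain of a loss in $\cL$ is again
the gain of a loss in $\cL$.

\medskip
\emph{Step 1: a representation of $\cM(s_j)$.} Every element of $\cM(s_j)$ is the law of $g(U)$,
where $U$ is uniform on $I_j$ and $g$ is drawn independently among finitely many gains of $\cL$.
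It is enough to represent in this way the law given by one pair $(\ell,\rho)$. In the finite case,
$\rho$ is a mixture of uniform distributions on sets of $s_jN$ points, and a permutation sends each
of these sets to $I_j$. In the continuous case, take a function whose law on $I_j$ is that of $\ell$
under $\rho$, and whose law on $\Theta\setminus I_j$ is that of $\ell$ under
$(\pi-s_j\rho)/(1-s_j)$. It has the same law as $\ell$ under $\pi$, so it belongs to $\cL$.

\medskip
\emph{Step 2: the tournament.} Fix $\xi_j\in\cM(s_j)$ and integers $n_j\ge0$ with $\sum_jn_j=T$.
Let $\xi_{j,1},\xi_{j,2},\dots$ be independent copies of $\xi_j$, and let $e_1,e_2,\dots$ be
independent fair signs. We claim that
\begin{equation}
\label{eq:tournament}
V_T\ge\frac13\sum_{j=0}^J\E\Bigl|\sum_{i=1}^{n_j}e_i\xi_{j,i}\Bigr|.
\end{equation}
The adversary plays stages $j=J,J-1,\dots,0$, and stage $j$ lasts $n_j$ rounds. It keeps a labelling
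of the parameters, that is, a measure-preserving bijection of $\Theta$, which is the identity at the
start. We describe the gains as functions of the labels.

In each round of stage $j$, independently of the past, the adversary draws $g$ as in Step~1. It
applies independent uniform cyclic shifts to $I_j$ and to $\Theta\setminus I_j$. Then, with
probability $1/2$, it exchanges the values at $x$ and $x+s_j$ for all $x\in I_j$. At the end of the
stage, for each $x\in I_j$, it compares the gains collected \emph{during this stage} by the labels
$x$ and $x+s_j$. The winner receives the label $x$ and the loser the label $x+s_j$. Ties are broken
by one fair coin per stage. None of this depends on the learner.

Let $\alpha=\E\xi_j\ge0$ and $\alpha'=-s_j\alpha/(1-s_j)\le0$. Since gains have mean zero, the
expected gain of a label in a round of stage $j$ is $\mu_j=(\alpha+\alpha')/2$ on $[0,2s_j)$, and
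$\alpha'\le\mu_j$ elsewhere. By Fubini's theorem, the expected total gain of any strategy is at most
$\sum_jn_j\mu_j$.

Let $G_j$ be the cumulative gain since the first round, averaged over the parameters labelled in
$I_j$ after stage $j$, and let $G_{J+1}=0$. For a given pair, the difference between the two gains
of stage $j$ has the law of
\[
Z_j=\sum_{i=1}^{n_j}e_i\bigl(g^{(i)}(U_i)-g^{(i)}(U_i')\bigr).
\]
Here the $g^{(i)}$ are copies of $g$, the $U_i$ are uniform on $I_j$, the $U_i'$ are uniform on
$\Theta\setminus I_j$, and all these variables are independent. The winner therefore collects
$n_j\mu_j+\frac12\E|Z_j|$ on average during the stage. By symmetry, each member of the pair wins with
probability $1/2$, independently of the earlier stages. Hence
\[
\E G_j=\E G_{j+1}+n_j\mu_j+\tfrac12\E|Z_j|.
\]
The uniform distribution on the parameters finally labelled in $I_0$ belongs to $\cP_\eps$, and its
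cumulative gain is $G_0$. So the expected regret is at least $\frac12\sum_j\E|Z_j|$.

Let $\alpha_i$ and $\alpha_i'$ be the averages of $g^{(i)}$ on $I_j$ and on its complement. Then
$\alpha_i'=-s_j(\alpha_i-\alpha'_i)$. Jensen's inequality, applied to the $U_i'$ and then also to the
$U_i$, gives
\[
\E\Bigl|\sum_ie_ig^{(i)}(U_i)\Bigr|
\le\E\Bigl|\sum_ie_i\bigl(g^{(i)}(U_i)-\alpha_i'\bigr)\Bigr|
+s_j\,\E\Bigl|\sum_ie_i(\alpha_i-\alpha_i')\Bigr|
\le\tfrac32\,\E|Z_j|.
\]
This proves~\eqref{eq:tournament}.

\medskip
\emph{Step 3: the choice of the stages.} Take $\lambda>0$ with $2\lambda T<\Lambda_T$, and put
$\beta_j=\inf\{b>0:h_j(b)\le\lambda\}\in[0,\infty]$. As $h_j$ is nonincreasing,
$\Lambda_T\le\sum_j\beta_j+\lambda T$, so $\sum_j\beta_j>\lambda T$. We can thus choose $b_j\ge0$
with $\sum_jb_j=\lambda T$ and $b_j<\beta_j$ whenever $b_j>0$. At each level with $b_j>0$, choose
$\xi_j\in\cM(s_j)$ such that $\E H(\xi_j,b_j)>\lambda$. At the other levels $\xi_j$ is arbitrary.

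We average~\eqref{eq:tournament} over a multinomial vector $(n_j)$ with $T$ trials and
probabilities $p_j=b_j/(\lambda T)$. Let $\zeta_1,\dots,\zeta_T$ be independent, each equal to a copy
of $\xi_j$ with probability $p_j$ and to $0$ otherwise, and put $Q=(\sum_t\zeta_t^2)^{1/2}$. The
$j$-th expectation in~\eqref{eq:tournament} becomes $\E|\sum_te_t\zeta_t|$. It is at least
$\E Q/\sqrt2$, by Khinchine's inequality $\E|\sum_te_tx_t|\ge(\frac12\sum_tx_t^2)^{1/2}$
\cite{szarek}.

Let $Q_t$ be defined as $Q$, without the term $t$. Since $Q\le|\zeta_t|+Q_t$, we have
$Q\ge\sum_tH(\zeta_t,Q_t)$. By independence, Jensen's inequality and $\E Q_t\le\E Q$,
\[
\E Q\ge Tp_j\,\E H(\xi_j,\E Q).
\]
If we had $\E Q<b_j$, the right-hand side would be at least $Tp_j\lambda=b_j$, a contradiction. So
$\E Q\ge b_j$, and $V_T\ge\lambda T/(3\sqrt2)$. We let $2\lambda T$ increase to $\Lambda_T$ and use
$6\sqrt2<9$. $\square$

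\subsection{The upper bounds}

We first collect some facts about the main phase. For $w\in\cW$, summing a geometric series gives
\begin{equation}
\label{eq:layers}
\sum_{j<J}\gamma_j\one_{\{w\ge c_{j+1}\}}\le\tfrac23\,w .
\end{equation}
In particular $0\le v_t\le w_t$, so $v_t\in\cW$. Put $m_{t,j}=\gamma_j\pi(\tilde B_{t,j})$. We have
$B_{t,J}=\tilde B_{t,J}=\Theta$ and $\gamma_J<1/2$. By Markov's inequality, by~\eqref{eq:layers}, and
by $s_j\gamma_j=2^{-j}/8$, respectively,
\begin{equation}
\label{eq:masses}
m_{t,j}\le1,\qquad\sum_{j=0}^Jm_{t,j}\le2,\qquad\sum_{j=0}^Js_j\gamma_j\le\frac14 .
\end{equation}
Finally, \eqref{eq:explicit} and $\phi_a'(0)=2R$ give
\begin{equation}
\label{eq:lead}
B_{t,j}\subset\{S_{t-1}\ge2R\}\qquad\text{for }j<J.
\end{equation}

\begin{lemma}
\label{lemma:regret}
Consider the first $n$ rounds of the main phase. For $b_0,\dots,b_J>0$, put
\[
K_j=\sum_{t=1}^n\gamma_j\int_{\tilde B_{t,j}}H(g_t,b_j),\qquad Y=\sum_{j=0}^J(Y_{n,j})_+ .
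\]
The regret over these rounds is at most $5R+12\sum_j(2b_j+K_j)-Y$.
\end{lemma}

\noindent{\it Proof}: Let $w=w(S,a)$ be given by~\eqref{eq:explicit} and let $w'\in\cW$. We have
$(S-\kappa-\phi_a'(w))(w'-w)\le0$ pointwise. We also have $\kappa\int(w'-w)\le0$, since $\kappa>0$
implies $\int w=1$. Write $w'-w=\sum_jd_j$, where $d_j$ is the signed length of the part of the
segment from $w$ to $w'$ that lies in $(c_{j+1},c_j)$. Taylor's formula gives
$\phi_a(w')\ge\phi_a(w)+\phi_a'(w)(w'-w)+\sum_ja_jd_j^2/c_j$. Hence
\begin{equation}
\label{eq:strong}
\int[Sw'-\phi_a(w')]\le\int[Sw-\phi_a(w)]-\sum_j\int\frac{a_jd_j^2}{c_j}.
\end{equation}
This also confirms that~\eqref{eq:explicit} is the maximizer.

Put $A_t=\sum_ja_{t,j}$ and $\Phi_t=\max_{w\in\cW}\int[S_tw-\phi_{a_t}(w)]$, so that $A_0=R$ and
$\Phi_0=0$. Since $\phi_{a_t}\ge\phi_{a_{t-1}}$, we have
$\Phi_t\le\int[S_t\tilde w_t-\phi_{a_{t-1}}(\tilde w_t)]$. We apply~\eqref{eq:strong} with $w=w_t$
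and $w'=\tilde w_t$ to get
\[
\Phi_t\le\Phi_{t-1}+\int w_tg_t+\sum_j\int\Bigl(g_td_j-\frac{a_{t-1,j}d_j^2}{c_j}\Bigr).
\]
As $|d_j|\le c_j$, the $j$-th integrand is at most $c_jH(g_t,a_{t-1,j})$ by~\eqref{eq:H}. It can be
positive only if $g_td_j>0$. If both factors are negative, then $w_t>c_{j+1}$. If both are positive,
then $\tilde w_t>c_{j+1}$ and $g_t>0$. In both cases the point lies in $\tilde B_{t,j}$. So,
by~\eqref{eq:update},
\[
\Phi_t\le\Phi_{t-1}+\int w_tg_t+8(A_t-A_{t-1}).
\]
On the other hand, $\phi_{a_n}(x)\le(2R+2A_n)x$, so $\Phi_n\ge\E_\rho S_n-2R-2A_n$ for
$\rho\in\cP_\eps$. Therefore
\begin{equation}
\label{eq:part1}
\E_\rho S_n-\sum_{t=1}^n\int w_tg_t\le10A_n-6R.
\end{equation}

We treat step~2 in the same way. Put $y_{t,j}=Y_{t,j}-Y_{t-1,j}$ and
$\Psi_{t,j}=\max_{0\le u\le1}(uY_{t,j}-a_{t,j}u^2)$. The maximum that defines $\Psi_{t-1,j}$ is
reached at $u_{t,j}$. Hence
\[
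\Psi_{t,j}-\Psi_{t-1,j}-u_{t,j}y_{t,j}\le\max_{|d|\le1}\,(dy_{t,j}-a_{t-1,j}d^2)
\le H(y_{t,j},a_{t-1,j})\le a_{t,j}-a_{t-1,j}.
\]
The last step is Jensen's inequality for the measure $\gamma_j\one_{B_{t,j}}\pi$, whose mass is at
most $1$. As $\Psi_{0,j}=0$ and $\Psi_{n,j}\ge(Y_{n,j})_+-a_{n,j}$, we obtain
\begin{equation}
\label{eq:part2}
\sum_{t=1}^n\sum_{j=0}^Ju_{t,j}y_{t,j}\ge Y-2A_n+R.
\end{equation}
Since $\int g_t=0$, we have $y_{t,J}=0$ and
$\E_{\rho^t}g_t=\int v_tg_t=\int w_tg_t+\sum_ju_{t,j}y_{t,j}$. By~\eqref{eq:part1}
and~\eqref{eq:part2}, the regret is at most $12A_n-7R-Y$.

It remains to show that $a_{n,j}\le a_{0,j}+2b_j+K_j$. When $a_{t-1,j}\ge b_j$, the increment
in~\eqref{eq:update} is at most the $t$-th term of $K_j$. If $t\le n$ is the last round with
$a_{t-1,j}<b_j$, then~\eqref{eq:H} and $m_{t,j}\le1$ give
\[
a_{t,j}\le b_j+\gamma_j\int_{\tilde B_{t,j}}|g_t|\le2b_j+\gamma_j\int_{\tilde B_{t,j}}H(g_t,b_j).
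\]
The claim follows, whether or not there is such a round. $\square$

\bigskip

The next lemma turns what the learner has observed at level $j$ into an element of $\cM(s_j)$. We
say that level $j$ is \emph{rich} if $\E_\rho g_\ell\ge R/T$ for some $\ell\in\cL$ and some
$\rho\in\cP_{s_j}$.

\begin{lemma}
\label{lemma:replay}
Let $g^{(1)},\dots,g^{(m)}$ be gains of losses in $\cL$, let $f_1,\dots,f_m$ be bounded nonnegative
functions, and put $\delta=(-\sum_i\int f_ig^{(i)})_+$. If $\delta=0$, or if level $j$ is rich, then
for all $b>0$ with $h_j(b)<\infty$,
\[
\sum_i\int f_iH(g^{(i)},b)\le h_j(b)\Biggl[\sum_i\Bigl(\int f_i+2s_j\|f_i\|_\infty\Bigr)
+\frac{T\delta}{R}\Biggr].
\]
\end{lemma}

\noindent{\it Proof}: Put $\bar f_i=f_i+2s_j\|f_i\|_\infty$. As $s_j\le1/2$, we have
$\bar f_i\le2\|f_i\|_\infty\le s_j^{-1}\int\bar f_i$. So $\bar f_i\pi=(\int\bar f_i)\rho_i$ for some
$\rho_i\in\cP_{s_j}$. Also, $\int\bar f_ig^{(i)}=\int f_ig^{(i)}$. Form the mixture of the laws of
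$g^{(i)}$ under $\rho_i$, with weights $\int\bar f_i$. If $\delta>0$, add the law that witnesses
richness, with weight $T\delta/R$. The resulting measure has a nonnegative mean, and its total mass
is the bracket in the statement. Unless it is zero, it belongs to $\cM(s_j)$ after normalization.
We conclude with $f_i\le\bar f_i$ and $H\ge0$. $\square$

\bigskip

\noindent{\it Proof of Theorem~\ref{thm:known}}: Choose $b_0,\dots,b_J>0$ such that, with
$\lambda=\max_jh_j(b_j)$,
\begin{equation}
\label{eq:choice}
\sum_jb_j+\lambda T\le R/12.
\end{equation}
By~\eqref{eq:oneround}, the regret in the waiting phase is at most $R+\Lambda_T\le13R/12$. Assume
that this phase ends, and consider $n\le T$ rounds of the main phase. Some $\rho\in\cP_\eps$ gained
more than $R$ in at most $T$ rounds, so level $0$ is rich.

\medskip
\emph{Large losses.} Put $z_t=\int w_t|g_t|\one_{\{g_t<-R\}}$. When $|x|>R$,
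\eqref{eq:choice} gives $H(x,b_0)\ge\frac{12}{13}|x|$. We apply Lemma~\ref{lemma:replay} at level $0$
to the single function $w_t\one_{\{g_t<-R\}}$, for which $\delta=z_t$. This gives
$\frac{12}{13}z_t\le3\lambda+z_t/12$, and so
\begin{equation}
\label{eq:large}
z_t\le4\lambda.
\end{equation}

\emph{The rich levels and level $J$.} Take $f_t=\gamma_j\one_{\tilde B_{t,j}}$ in
Lemma~\ref{lemma:replay}. As $g_t>0$ on $\tilde B_{t,j}\setminus B_{t,j}$, we have
$\delta\le(Y_{n,j})_+$. For $j=J$ we have $\delta=0$, so richness is not needed. Therefore
\begin{equation}
\label{eq:rich}
K_j\le\lambda\sum_{t=1}^n(m_{t,j}+2s_j\gamma_j)+\frac{(Y_{n,j})_+}{12}.
\end{equation}

\emph{The other levels.} Let $j<J$ be a level that is not rich. Then $\E_\rho S_t<R$ for all
$\rho\in\cP_{s_j}$ and $t\le n$. This implies $\pi(S_t\ge R)<s_j$, since otherwise the prior
conditioned on $\{S_t\ge R\}$ would belong to $\cP_{s_j}$. Define
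\[
C_t=\bigl(\tilde B_{t,j}\cap\{g_t\ge-R\}\bigr)\cup\{S_t\ge R,\ g_t>0\}.
\]
We claim that, pointwise,
\begin{equation}
\label{eq:telescope}
g_t\one_{C_t}\ge(S_t-R)_+-(S_{t-1}-R)_+ .
\end{equation}
If $g_t\ge0$, the right-hand side is at most $g_t$, and it vanishes unless $g_t>0$ and $S_t\ge R$.
If $g_t<0$ and the point is outside $C_t$, the right-hand side is nonpositive. If $g_t<0$ and the
point is in $C_t$, then it is in $B_{t,j}$ and $g_t\ge-R$. By~\eqref{eq:lead}, both $S_{t-1}$ and
$S_t$ are then at least $R$, and~\eqref{eq:telescope} is an equality.

Summing~\eqref{eq:telescope} over $t$ shows that $\delta=0$ for the functions
$f_t=\gamma_j\one_{C_t}$. They satisfy $\int f_t\le m_{t,j}+s_j\gamma_j$. Moreover,
$\tilde B_{t,j}\setminus C_t\subset B_{t,j}\cap\{g_t<-R\}$. So Lemma~\ref{lemma:replay} and
$H(x,b)\le|x|$ give
\begin{equation}
\label{eq:poor}
K_j\le\lambda\sum_{t=1}^n(m_{t,j}+3s_j\gamma_j)
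+\sum_{t=1}^n\gamma_j\int_{B_{t,j}}|g_t|\one_{\{g_t<-R\}}.
\end{equation}

\emph{Conclusion.} We sum~\eqref{eq:rich} and~\eqref{eq:poor} over the levels.
By~\eqref{eq:layers}, \eqref{eq:masses} and~\eqref{eq:large},
\[
\sum_jK_j\le\Bigl(2+\frac34+\frac83\Bigr)\lambda T+\frac Y{12}\le\frac{11}2\lambda T+\frac Y{12}.
\]
When we plug this into Lemma~\ref{lemma:regret}, the terms in $Y$ cancel. By~\eqref{eq:choice}, the
regret in the main phase is at most $5R+66(\sum_jb_j+\lambda T)\le21R/2$. With the waiting phase,
the total is less than $12R$. The last sentence of the theorem follows from $\Lambda_T\le9V_T$.
$\square$

\bigskip

\noindent{\it Proof of the upper bound in Theorem~\ref{thm:formula}}: Let $R$ decrease to
$12\Lambda_T$ in Theorem~\ref{thm:known}. $\square$

\bigskip

\noindent{\it Proof of Theorem~\ref{thm:free}}: If no epoch has ended by time $T$, then
$\cR_T\le0$. Otherwise, let $k$ be the last epoch that has ended. We have $r_{i+1}>12R_{i+1}=2r_i$
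for $i<k$, and the regret in the current epoch is at most $12R_{k+1}=2r_k$. Hence $\cR_T\le4r_k$.

By Theorem~\ref{thm:known}, epoch $k$ can end only if $R_k\le12\Lambda_T$. Before its last round, its
regret was at most $12R_k$. For $v\in\cW$, the function $1+(v-\int v)/2$ is the density of an element
of $\cP_\eps$, so $\int vg_t\ge-2\Delta_T$. With~\eqref{eq:oneround}, the regret of one round is thus
at most $\Lambda_T+2\Delta_T$. So $r_k\le145\Lambda_T+2\Delta_T$, which proves the first bound.

For the second bound, fix $b_0,\dots,b_J>0$. Put
$\lambda_t=\max_j\sup_{\rho\in\cP_{s_j}}\E_\rho H(g_t,b_j)$ and $L=\sum_jb_j+\sum_{t\le T}\lambda_t$.
By~\eqref{eq:H}, the waiting phase of epoch $k$ has regret at most $R_k+L$. In the main phase, the
first two sentences of the proof of Lemma~\ref{lemma:replay} give
\[
\gamma_j\int_{\tilde B_{t,j}}H(g_t,b_j)\le(m_{t,j}+2s_j\gamma_j)\lambda_t.
\]
By~\eqref{eq:masses}, $\sum_j(2b_j+K_j)\le5L/2$, and Lemma~\ref{lemma:regret} yields
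$r_k\le6R_k+31L$. As $6R_k<r_k/2$, we get $r_k\le62L$. $\square$

\subsection{The remaining results}

\noindent{\it Proof of Corollary~\ref{coro:long}}: We have $h_j(b)\le\sigma^2(s_j)/b$, and taking
$b_j$ proportional to $\sigma^2(s_j)$ gives $\Lambda_T\le2\sqrt{T\Sigma}$. Conversely, for any choice
of the $b_j$,
\[
\sum_jb_j+T\max_jh_j(b_j)\ge2\Bigl(T\sum_jb_jh_j(b_j)\Bigr)^{1/2}.
\]
Consider a sequence of horizons along which $\Lambda_T/\sqrt T$ is bounded, and choose the $b_j$
within $1$ of the infimum in~\eqref{eq:Lambda}. Then $h_j(b_j)\to0$, which forces $b_j\to\infty$
whenever $\sigma^2(s_j)>0$. By monotone convergence, $b_jh_j(b_j)\to\sigma^2(s_j)$. So
$\liminf\Lambda_T/\sqrt T\ge2\sqrt\Sigma$. $\square$

\bigskip

\noindent{\it Proof of Corollary~\ref{coro:chi2}}: Any $\xi\in\cM(s)$ satisfies $\xi\le1$ and
$\E\xi\ge0$, hence $\E|\xi|\le2$. So $\Lambda_T\le2T$. Next, $\sigma^2(s)\le1/s$, which gives
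$\Sigma\le2/\eps$. With $N$ points we also have $|\xi|\le\sqrt N$, so $\sigma^2(s)\le2\sqrt N$ and
$\Sigma\le2\sqrt N\log_2N$. The upper bounds follow from Corollary~\ref{coro:long}.

For the lower bounds, put $M=1/\eps$ in the continuous case and $M=\sqrt N$ in the finite case. Let
$m$ be the number of levels such that $M^{-2}\le s_j\le1/M$. Then $m=1$ in the first case and
$m\asymp\log N$ in the second. At such a level, take sets $E\subset F$ of masses $M^{-2}$ and $s_j$,
and let $\rho=\pi(\cdot\,|F)$. Use the loss $M\one_E$ with probability $Ms_j/4\le1/4$, and the loss
$1-\one_F$ otherwise. The resulting $\xi$ equals $-(M-1/M)\le-M/2$ with probability $1/(4M)$. It is
positive otherwise, and it is at least $1/2$ with probability at least $3/4$. So $\E\xi\ge0$, and
\[
h_j(b)\ge\frac{H(M/2,b)}{4M}\ge\frac{M}{16(M+b)}.
\]
If $\sum_jb_j=x$, then $b_j\le x/m$ at one of these $m$ levels. Therefore
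\[
\Lambda_T\ge\inf_{x>0}\Bigl\{x+\frac{T}{16}\cdot\frac{mM}{mM+x}\Bigr\}
\asymp\min\bigl\{T,\sqrt{TmM}\bigr\}.\qquad\square
\]

\noindent{\it Proof of Corollary~\ref{coro:ewa}}: If the gains are uniformly bounded, so is
$\sigma^2$, and Corollary~\ref{coro:long} gives the bound. Conversely, assume that the bound holds.
With $\eps=2^{-k}$, Theorem~\ref{thm:formula} and Corollary~\ref{coro:long} show that
$\sum_{i=1}^k\sigma^2(2^{-i})=O(k)$. As $\sigma^2$ is nonincreasing, it is bounded.

Let $g$ be a gain and $M>0$. If $\pi(g\ge M)>0$, conditioning on this event gives
$\sigma^2(s)\ge M^2$ for small $s$. So the gains are uniformly bounded from above. If they are not
all zero, fix a nonzero gain $g'$ and let $\delta>0$ be its mean under $\pi(\cdot\,|g'>0)$. Assume
that $\pi(g\le-M)>0$, and let $-M'\le-M$ be the mean of $g$ on this event. Mix the conditional law of
$g$, with weight $\delta/(\delta+M')$, and the conditional law of $g'$. The mixture has mean zero, so
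for small $s$,
\[
\sigma^2(s)\ge\frac{\delta M'^2}{\delta+M'}\ge\frac{\delta M^2}{\delta+M}.
\]
So the gains are also uniformly bounded from below. $\square$

\bigskip

\noindent{\it Proof of Proposition~\ref{prop:necessary}}: Fix $\theta_0$ and play the loss
$1-\one_{\{\theta_0\}}$ at every round. The regret is
$\sum_t(1-\rho^t(\theta_0))\le C\sqrt{T\log N}<T/2$, so $\rho^t(\theta_0)>1/2$ at some round $t$.
Replace the loss of this round by $N\one_{\{\theta_0\}}$. This does not change $\rho^t$, and the
strategy loses more than $N/2$ in this round. $\square$

\end{document}
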